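# Inference on homophily in network models with dependent edges and a growing number of node parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the covariate-assisted $\beta$-model on $n$ nodes when only the edge means are specified and the edges have a dependency graph with neighborhoods of size at most $D$. When this graph is known, we construct an estimator of the homophily parameter that attains the optimal rate $\sqrt D/n$ and gives valid confidence intervals, for every analytic link and every $D=o(n/\log n)$. This range is sharp up to the logarithm. When the graph is unknown and $\log n\le D\le n^{1-\epsilon}$, the minimax rate deteriorates to $D/n$, unless the link is linear or exponential. The results are applied to logistic, Poisson and probit networks.

## 1 Introduction

Network models that give each node its own parameter are well understood when edges are independent. The $\beta$-model (Chatterjee et al., 2011) describes degree heterogeneity, and its covariate-assisted version

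$$\mathbb E\,a_{ij}=\mu(\beta_i+\beta_j+z_{ij}^T\gamma),\qquad 1\le i<j\le n, \tag{1}$$

adds homophily through $\gamma$. Estimating the $n$ node parameters biases the estimator of $\gamma$ by an amount comparable to its standard error. Graham (2017), Dzemski (2019), Hughes (2022) and Li et al. (2024) remove this bias when distinct node pairs are independent.

Wang, Zhang and Yan (2022) fit (1) by the method of moments. Their reason for preferring it to likelihood is that it uses no joint distribution, so it should survive light dependence among edges. They prove their results for independent edges and leave the dependent case open. The bipartite extension of Wu et al. (2026) does the same.

Existing work on dependence does not settle this problem. Yan (2018) proves consistency of node parameters in a probit network with negative or very small correlations. Stewart and Schweinberger (2020) obtain rates in fully specified joint models. Dependence-robust inference is available for linear dyadic regression (Tabord-Meehan, 2019), also with node effects (Hounyo et al., 2026). Fernández-Val and Weidner (2016) correct the leading bias in nonlinear panels that are mixing along a time axis.

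In this paper, we let each edge depend arbitrarily on a neighborhood of at most $D$ edges. What can be learned about $\gamma$ turns out to depend on whether the neighborhoods are known. For binary networks and $\log n\le D\le n^{1-\epsilon}$, the minimax rates are as follows.

| Link $\mu$ | Neighborhoods known | Neighborhoods unknown |
|---|---|---|
| linear or exponential | $\sqrt D/n$ | $\sqrt D/n$ |
| any other, including logistic and probit | $\sqrt D/n$ | $D/n$ |

The moment estimator attains the last column. For logistic and probit links its error can therefore be $\sqrt D$ times its standard error, and no method that ignores the neighborhoods does better. This has no counterpart for a sample mean, whose rate is the same whether or not the dependence structure is known. With known neighborhoods, we construct an estimator that removes the bias and has a centered normal limit whenever $D=o(n/\log n)$. At $D=2n-3$, consistent estimation is already impossible for these links.

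Our estimator inverts the moment equations as a series indexed by trees. It is related to higher-order influence functions (Robins et al., 2008) and to the orthogonal moments of Bonhomme et al. (2024, 2026), the second of which also uses rooted trees. Those constructions rely on independent observations. Here the data need not split into large independent parts. We instead solve the linearized equations afresh at every vertex of the tree, using only edges independent of those already used, and let the order grow with $n$.

The lower bounds start from the classical fact that averaging over an omitted variable changes regression coefficients unless the link is linear or exponential (Gail et al., 1984). We show that sparse hidden dependence can imitate such a variable at every node. The imitation uses the idea of a Bernoulli factory (Keane and O'Brien, 1994).

Section 2 sets up the model and Section 3 defines the estimators. Section 4 states the theorems, Section 5 applies them, and Section 6 lists what remains open. All proofs are in Section 7.

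## 2 Covariate-assisted $\beta$-model with dependent edges

Let $\mathcal E$ be the set of the $N=n(n-1)/2$ node pairs, called dyads, and let $\mathcal E_i$ be the dyads containing $i$. Each dyad $e=\{i,j\}$ has a real weight $a_e$ and a nonrandom covariate $z_e\in\mathbb R^p$, with $p$ fixed. The degree of $i$ is $d_i=\sum_{e\in\mathcal E_i}a_e$.

Write $\theta=(\beta,\gamma)\in\mathbb R^{n+p}$ and define $x_e$ by $x_e^T\theta=\beta_i+\beta_j+z_e^T\gamma$. The two blocks of any $u\in\mathbb R^{n+p}$ are denoted by $u_\beta$ and $u_\gamma$. For a known link $\mu$ and a true parameter $\theta^*$, the model is

$$a_e=\mu(\pi_e)+\varepsilon_e,\qquad \pi_e=x_e^T\theta^*,\qquad \mathbb E\varepsilon_e=0. \tag{2}$$

Let $G$ be a graph with vertex set $\mathcal E$. Write $e\sim f$ if $e$ and $f$ are equal or adjacent in $G$, and put $\mathcal N(S)=\{f:f\sim e\text{ for some }e\in S\}$. We assume that $G$ is a *dependency graph*: for every $S$, the weights on $S$ are jointly independent of the weights outside $\mathcal N(S)$. We also assume $|\mathcal N(e)|\le D$ for all $e$. Thus $D=1$ means independent edges.

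**Example 1** (Group shocks). Nodes belong to groups of size at most $g$, such as departments. The weight $a_{ij}$ is a function of independent shocks attached to the dyad, to the pair ($i$, group of $j$), and to the pair ($j$, group of $i$). Emails addressed to a whole department have this form. Here $D\le2g$.

**Example 2** (Spatial dependence). Each node is close to at most $g$ nodes, itself included. Two dyads are adjacent in $G$ if their endpoints can be matched into two close pairs. Here $D\le g^2$, and $G$ may be connected.

## 3 Parameter estimation

Suppose $\|\theta^*\|_\infty\le b$ and let $\Theta=[-2b,2b]^{n+p}$. With $M'=\mu$, define

$$\Psi(\theta)=\sum_ex_e\,\mu(x_e^T\theta),\qquad \vartheta(y)=\arg\min_{\theta\in\Theta}\Big\{\sum_eM(x_e^T\theta)-y^T\theta\Big\}.$$

The *moment estimator* is $\hat\theta=\vartheta(\sum_ex_ea_e)$. It equals the solution of the moment equations $\Psi(\theta)=\sum_ex_ea_e$ of Wang et al. (2022) whenever they have one in $\Theta$. It does not use $G$.

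We now define an estimator that uses $G$. Let $h\ge1$ be the tail parameter of Assumption 3 below; $h=1$ for binary edges. Put

$$\tau=Dh,\qquad \eta=\Big(\frac{\tau\log n}{n}\Big)^{1/3},\qquad k=\Big\lceil\frac{h\log n}{\eta^2}\Big\rceil,\qquad K=\lceil\log n\rceil .$$

**Step 1 (pilot).** For every node $i$, draw $k$ dyads uniformly from $\mathcal E_i$, independently of each other and of the data. List the $nk$ draws in a fixed order. Keep a draw if it lies outside the neighborhoods of all earlier draws. Set

$$\hat y_i=\frac{n-1}{k}\sum_{\text{kept draws of }i}a_e,\qquad \hat y_\gamma=\frac{n-1}{2k}\sum_{\text{all kept draws}}z_ea_e,\qquad \theta^0=\vartheta(\hat y).$$

Let $\mathcal E^1$ be the set of dyads outside the neighborhoods of all draws.

**Step 2 (correction).** Let $r_e=a_e-\mu(x_e^T\theta^0)$ and $\mu_{e,j}=\mu^{(j)}(x_e^T\theta^0)/j!$. For $S\subset\mathcal E$, put

$$\mathcal E(S)=\mathcal E^1\setminus\mathcal N(S),\qquad J_S=\sum_{e\in\mathcal E(S)}\mu_{e,1}x_ex_e^T,\qquad \lambda^0_e=(J_\emptyset^{-1}x_e)_\gamma .$$

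Let $\Delta=\theta^*-\theta^0$, and let $\mathbb E_0$ denote expectation given the draws and their weights. For $e\in\mathcal E^1$ and small $\Delta$, Taylor expansion gives $\mathbb E_0r_e=\sum_{j\ge1}\mu_{e,j}(x_e^T\Delta)^j$. Hence, for every $S$ with $J_S$ invertible,

$$\Delta=\sum_{e\in\mathcal E(S)}J_S^{-1}x_e\Big\{\mathbb E_0r_e-\sum_{j\ge2}\mu_{e,j}(x_e^T\Delta)^j\Big\}. \tag{3}$$

The left side does not depend on $S$. We may therefore substitute (3) into itself with a different $S$ each time, chosen so that only independent residuals are multiplied together.

To record the result, let $\mathcal T_m$ be the set of ordered rooted trees with $m$ vertices in which no vertex has exactly one child. Number the vertices in depth-first order, starting with the root. Let $v^-$ be the parent of $v$, and let $j_v$ be its number of children. For a labeling $\mathbf e=(e_1,\dots,e_m)\in\mathcal E^m$, let

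$$S_v=\{e_u:\ u<v,\ u\text{ is a leaf}\}.$$

Call $\mathbf e$ *admissible* if $e_v\in\mathcal E(S_v)$ for all $v$. Define

$$W_T(\mathbf e)=\lambda^0_{e_1}\prod_{v\ge2}\big(x_{e_{v^-}}^TJ_{S_v}^{-1}x_{e_v}\big)\prod_{v\text{ internal}}(-\mu_{e_v,j_v}),\qquad U_T=\sum_{\mathbf e\text{ admissible}}W_T(\mathbf e)\prod_{v\text{ leaf}}r_{e_v}.$$

The *corrected estimator* is

$$\tilde\gamma=\gamma^0+\sum_{m\le K}\ \sum_{T\in\mathcal T_m}U_T. \tag{4}$$

If a required inverse does not exist, set $\tilde\gamma=\gamma^0$. The one-vertex tree gives the Newton step $\sum_{e\in\mathcal E^1}\lambda_e^0r_e$. The three-vertex tree removes the quadratic error of that step, using products $r_fr_{f'}$ with $f\not\sim f'$.

## 4 Asymptotic properties

We write $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive constants that depend only on $p$ and the constants in the assumptions. The quantities $D$, $h$ and $\mu$ may vary with $n$. All limits hold along arbitrary sequences of laws satisfying the assumptions, and hence uniformly.

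**Assumption 1** (Design). We have $\|\theta^*\|_\infty\le b$, $\max_e\|z_e\|_\infty\le C_z$, and, for all $u$,
$$\sum_e(x_e^Tu)^2\ge c_0\big(n\|u_\beta\|^2+n^2\|u_\gamma\|^2\big).$$

**Assumption 2** (Analytic link). On $I=\{x:|x|\le2b(2+pC_z)\}$, we have $\mu'\ge c_0$ and $|\mu^{(j)}|\le j!\,C_0^{j+1}$ for all $j\ge0$.

**Assumption 3** (Sub-exponential weights). $\mathbb E|\varepsilon_e|^j\le j!\,h^{j-1}/2$ for all $e$ and $j\ge2$.

The inequality in Assumption 1 says that no combination of covariates is close to a sum of node effects. It corresponds to $\kappa_n=O(1)$ in Wang et al. (2022). Define

$$w_e=\mu'(\pi_e),\qquad J=\sum_ew_ex_ex_e^T,\qquad \lambda_e=(J^{-1}x_e)_\gamma,\qquad Z=\sum_e\lambda_e\varepsilon_e .$$

Here $Z$ is the linear term in their Theorem 3, and $Z=O_p(\sqrt\tau/n)$ by Section 7.1. We say that $\mu$ has *exponential form* if $\mu''/\mu'$ is constant on $I$. Equivalently, $\mu$ is an affine function of $x$ or of $e^{\alpha x}$.

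### 4.1 Consistency

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) If $\tau=o(n)$, then $\|\hat\beta-\beta^*\|^2/n=O_p(\tau/n)$ and $\hat\gamma-\gamma^*=Z+O_p(\tau/n)$.*

*(ii) If $\mu$ has exponential form and $\tau=o(n/\log n)$, then $\hat\gamma-\gamma^*=Z+O_p(\tau/n^{3/2})$.*

The remainder in (i) comes mainly from the terms $(\hat\beta_i-\beta_i^*)^2\sum_{e\in\mathcal E_i}\lambda_e\mu''(\pi_e)$. Since $\sum_{e\in\mathcal E_i}\lambda_ew_e=0$, they vanish for links of exponential form. Fernández-Val and Weidner (2016) noted this cancellation in Poisson panels.

### 4.2 Asymptotic normality of $\tilde\gamma$

**Theorem 2.** *Let Assumptions 1–3 hold and let $Dh=o(n/\log n)$. Then*

$$\tilde\gamma-\gamma^*=Z+O_p\big(\sqrt{\eta\tau}/n\big)=Z+o_p\big(\sqrt{Dh}/n\big).$$

The theorem needs no condition on $G$ beyond the size of its neighborhoods. For inference, fix a unit vector $u\in\mathbb R^p$ and let

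$$\sigma^2=\mathrm{Var}(u^TZ),\qquad \hat\sigma^2=\sum_{e,f\in\mathcal E^1,\ e\sim f}(u^T\lambda^0_e)(u^T\lambda_f^0)\,r_er_f .$$

**Corollary 1.** *Under the conditions of Theorem 2, if $n^2\sigma^2/(\eta\tau)\to\infty$, then*

$$u^T(\tilde\gamma-\gamma^*)/\hat\sigma\ \overset{d}\to\ N(0,1).$$

*With no condition on $\sigma$, the Wald interval with variance $\max\{\hat\sigma^2,\eta^{1/2}\tau/n^2\}$ has at least its nominal asymptotic coverage.*

Since $\eta\to0$, the condition on $\sigma$ holds in particular when $\sigma^2$ has its full order $\tau/n^2$.

### 4.3 Lower bounds

In this subsection the edges are binary, so (2) specifies every marginal law completely. The link is fixed and maps $I$ into $(0,1)$. The design is any one satisfying Assumption 1 whose first covariate takes values in $\{0,1\}$, such as an indicator of a shared attribute. Assumption 2 holds, and constants may also depend on $\mu$ and $\epsilon$.

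Let $\mathcal P(G)$ be the set of laws that satisfy (2) with $\|\theta^*\|_\infty\le b$ and have dependency graph $G$. Let $\mathcal P_D$ be the union of $\mathcal P(G)$ over all $G$ with neighborhoods of size at most $D$. Estimators may be randomized.

**Theorem 3.** *(i) Suppose $\mu$ does not have exponential form. Fix $\epsilon\in(0,1)$, and let $\log n\le D\le n^{1-\epsilon}$ or $\epsilon n\le D\le n$. Then every estimator $\check\gamma$ satisfies*

$$\sup_{P\in\mathcal P_1}P\Big(|\check\gamma_1-\gamma_1^*|\ge\frac{cD}n\Big)+\sup_{P\in\mathcal P_D}P\Big(|\check\gamma_1-\gamma^*_1|\ge\frac{cD}n\Big)\ge1-o(1).$$

*(ii) For every link and every $D\le n$, there is a graph $G$ with neighborhoods of size at most $D$ such that every estimator satisfies*
$$\sup_{P\in\mathcal P(G)}P\big(|\check\gamma_1-\gamma_1^*|\ge c\sqrt D/n\big)\ge1/4.$$

Theorems 1–3 prove the table in Section 1, where the rate for known neighborhoods refers to the least favorable $G$. For links not of exponential form, they also show that $\gamma$ can be estimated consistently, uniformly over $\mathcal P_D$, if and only if $D=o(n)$.

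Part (i) also applies to any estimator that has rate $1/n$ uniformly under independence, whatever bias correction it uses. The first supremum then tends to zero, so the second tends to one. An interval of length $O(\sqrt D/n)$ around such an estimator has worst-case coverage tending to zero.

The last result concerns the graph $G^\circ$ that joins dyads sharing a node. It has $D=2n-3$.

**Theorem 4.** *Suppose $\mu$ does not have exponential form. There is $\kappa_0>0$ such that for every $\kappa\in(0,\kappa_0]$ some $P_\kappa\in\mathcal P(G^\circ)$ has the following properties.*

1. *$|\mathrm{Cov}(a_e,a_f)|\le C\kappa^2$ for $e\ne f$.*
2. *$P_\kappa$ equals a mixture of laws in $\mathcal P_1$ with a common homophily parameter $\gamma'$.*
3. *The parameter $\gamma^*$ of $P_\kappa$ satisfies $|\gamma_1^*-\gamma_1'|\ge c\kappa^2$.*

Taking $\kappa=\kappa_0$ shows that no estimator is uniformly consistent over $\mathcal P(G^\circ)$, although $G^\circ$ is known. So the range of $D$ in Theorem 2 is sharp up to the logarithm.

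Taking $\kappa^2=\delta/n$ gives very light dependence, with $\max_e\sum_{f\ne e}|\mathrm{Cov}(a_e,a_f)|\le C\delta$. Yet an estimator that is centered under independence is centered at $\gamma'$ under $P_\kappa$, a fixed multiple of $1/n$ away from the truth. The expectation of Wang et al. (2022) that light dependence is harmless is thus right for consistency and wrong for bias correction.

## 5 Applications

### 5.1 The logistic model

For $\mu(x)=e^x/(1+e^x)$, the ratio $\mu''/\mu'=1-2\mu$ is not constant, so all the lower bounds apply. Corollary 1 gives valid intervals in Example 1 for groups of any size $g=o(n/\log n)$.

Theorem 2 also covers sparse networks. Suppose $\mathbb P(a_e=1)=\rho e^{\pi_e}/(1+\rho e^{\pi_e})$ for a given scale $\rho=\rho_n\in(0,1]$, and apply the results to $a_e/\rho$. The link $e^x/(1+\rho e^x)$ is holomorphic and bounded within distance one of $I$, uniformly in $\rho$. Cauchy's estimate gives Assumption 2, and Assumption 3 holds with $h=C/\rho$.

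**Corollary 2.** *In this model, if Assumption 1 holds and $n\rho/(D\log n)\to\infty$, then $\tilde\gamma-\gamma^*=O_p\{(D/(n^2\rho))^{1/2}\}$ and Corollary 1 applies.*

### 5.2 The Poisson model

Let $\mu(x)=e^x$, with Poisson or other uniformly sub-exponential marginals. This link has exponential form. By Theorem 1(ii), the uncorrected estimator has the same leading term $Z$ as $\tilde\gamma$ when $D=o(n/\log n)$. The graph is needed only for the standard error.

### 5.3 The probit model

Let $a_e=\mathbf 1\{\zeta_e\le\pi_e\}$ for a centered Gaussian vector $(\zeta_e)$ with unit variances, as in Yan (2018). The nonzero pattern of its covariance matrix is a dependency graph.

**Corollary 3.** *Let Assumption 1 hold. If this pattern lies within a known symmetric pattern with $D=o(n/\log n)$ entries per row, then Theorem 2 and Corollary 1 apply, whatever the values of the correlations.*

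Since $\mu''(x)/\mu'(x)=-x$, the lower bounds apply to the class of all laws with probit marginals.

## 6 Discussion

A correct model for the edge means is enough for consistency when $D=o(n)$. Estimation and inference at the rate $\sqrt D/n$ need, in addition, knowledge of where the dependence lies. Only links of exponential form reach that rate without it.

Several questions remain. With a known graph, we have not determined the rate for $D$ between $n/\log n$ and $n$. With an unknown graph, our bounds differ by at most $\sqrt{\log n}$ when $D<\log n$, and by $n^{o(1)}$ when $D=n^{1-o(1)}$. The lower bounds use a binary covariate, and particular designs with only continuous covariates may allow faster rates. Theorem 2 assumes exact independence outside neighborhoods, and an extension to decaying correlations would have to respect Theorem 4.

For bounded $h$, the estimator (4) can be approximated to $o_p(1/n)$ in polynomial time. Indeed, by (7) below, sampling labelings from $\mathbb Q_T$ estimates each $U_T$ with second moment at most $C^K=n^{O(1)}$, and there are $n^{O(1)}$ trees. We have not studied finite-sample performance.

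## 7 Appendix

### 7.1 Preliminaries

Throughout, $n$ is large. Weights on distinct, pairwise non-adjacent dyads are mutually independent. Assumption 3 gives $\mathrm{Var}(\varepsilon_e)\le h$ and

$$\mathrm{Var}\Big(\sum_eg_e\varepsilon_e\Big)\le\tau\sum_eg_e^2,\qquad \mathbb Ee^{s\varepsilon_e}\le e^{hs^2}\quad\text{for }|s|\le\frac1{2h}. \tag{5}$$

Define $\|y\|_\dagger=\max\{\|y_\beta\|_\infty/n,\ \|y_\gamma\|_\infty/n^2\}$ and

$$Q(f,e)=\frac1{2N}+\frac{|e\cap f|}{4(n-1)} .$$

Then $Q$ is a symmetric stochastic matrix on $\mathcal E$ with entries at most $1/n$. Let $\mathbf 1_i$ be the $i$th unit vector. Part (b) of the next lemma adapts the diagonal approximation of Yan et al. (2015).

**Lemma 1.** *There is a constant $\delta_0>0$ with the following property. Let $\bar J=\sum_e\bar w_ex_ex_e^T$, where $\bar w_e\in\{0\}\cup[c_0,C_0^2]$ and each $\mathcal E_i$ contains at most $\delta_0n$ zero weights. Then $\bar J$ is invertible, and:*

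*(a) if $u_l(\bar Ju-y)_l\le0$ for every coordinate $l$, then $\|u\|_\infty\le C\|y\|_\dagger$;*

*(b) $\|(\bar J^{-1}\mathbf 1_i)_\gamma\|+\|(\bar J^{-1}x_e)_\gamma\|\le C/n^2$ and $|x_f^T\bar J^{-1}x_e|\le CQ(f,e)$ for all nodes $i$ and dyads $e,f$.*

*Proof.* Put $\|u\|_*^2=n\|u_\beta\|^2+n^2\|u_\gamma\|^2$. The dyads of zero weight contribute at most $C\delta_0\|u\|_*^2$ to $\sum_e(x_e^Tu)^2$. For small $\delta_0$, Assumption 1 therefore gives $u^T\bar Ju\ge c\|u\|_*^2$. Also $\bar v_i=\sum_{e\in\mathcal E_i}\bar w_e\ge cn$.

(a) Summing over $l$ gives $c\|u\|_*^2\le u^Ty\le Cn\|u\|_*\|y\|_\dagger$. Hence $\|u_\gamma\|\le C\|y\|_\dagger$ and $\|u_\beta\|_1\le Cn\|y\|_\dagger$. The inequality for $l=i$ now yields

$$\bar v_i|u_i|\le|y_i|+\sum_{j\ne i}\bar w_{ij}|u_j+z_{ij}^Tu_\gamma|\le Cn\|y\|_\dagger .$$

(b) Both $\mathbf 1_i-\bar J\mathbf 1_i/\bar v_i$ and $(0,z_e)$ have $\dagger$-norm at most $C/n^2$. By (a), for $e=\{i,j\}$,

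$$\bar J^{-1}\mathbf 1_i=\mathbf 1_i/\bar v_i+O(n^{-2}),\qquad \bar J^{-1}x_e=\mathbf 1_i/\bar v_i+\mathbf 1_j/\bar v_j+O(n^{-2})$$

in the maximum norm. The claims follow. ∎

In particular $\|\lambda_e\|\le C/n^2$, so $Z=O_p(\sqrt\tau/n)$ by (5).

Next let $u=\vartheta(y)-\theta^*$. Optimality in each coordinate of the box $\Theta$ gives $u_l\{\Psi(\vartheta(y))-y\}_l\le0$. By the mean value theorem, $\Psi(\vartheta(y))-\Psi(\theta^*)=\bar Ju$ with weights in $[c_0,C_0^2]$. Lemma 1(a) gives

$$\|\vartheta(y)-\theta^*\|_\infty\le C\|y-\Psi(\theta^*)\|_\dagger . \tag{6}$$

**Lemma 2** (Ross, 2011, Theorem 3.6). *Let centered variables $X_e$ have a dependency graph with neighborhoods of size at most $D$, and let $\sigma^2=\mathrm{Var}(\sum_eX_e)$. The Wasserstein distance between $\sum_eX_e/\sigma$ and $N(0,1)$ is at most*

$$\frac{D^2}{\sigma^3}\sum_e\mathbb E|X_e|^3+\frac{3D^{3/2}}{\sigma^2}\Big(\sum_e\mathbb EX_e^4\Big)^{1/2}.$$

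### 7.2 Error bound between $\theta^0$ and $\theta^*$

**Lemma 3.** *If $\eta\to0$, then with probability tending to one, $\max_i|\mathcal E_i\setminus\mathcal E^1|\le12\eta n$ and $\|\theta^0-\theta^*\|_\infty\le C\eta$.*

*Proof.* Fix $i$ and let $X$ be the sum of $|\mathcal N(e)\cap\mathcal E_i|/D$ over all draws $e$. Its terms are independent and lie in $[0,1]$. Each dyad is drawn $2k/(n-1)$ times on average, and $\sum_e|\mathcal N(e)\cap\mathcal E_i|\le(n-1)D$. So $\mathbb EX\le2k$, and Chernoff's bound gives $\mathbb P(X\ge6k)\le e^{-2k}\le n^{-2}$. Since $kD\le2\eta n$, a union bound proves the first claim.

As long as the neighborhoods of earlier draws cover at most $12\eta n$ dyads of $\mathcal E_i$, a draw of $i$ is discarded with conditional probability at most $13\eta$. Comparison with a binomial variable shows that, with probability tending to one, every node loses at most $C\eta k$ draws.

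Let $g_e$ be $1$ or a coordinate of $z_e$, and recall that $k\eta^2\ge h\log n$. Each of the following holds with probability $1-O(n^{-2})$.

- By Hoeffding's inequality, the average of $g_e\mu(\pi_e)$ over all $k$ draws of $i$ is within $C\eta$ of its average over $\mathcal E_i$.
- Given the draws, the kept weights are independent. By the exponential bound in (5), the sum of $g_e\varepsilon_e$ over the kept draws of $i$ is at most $C\eta k$ in absolute value.

Together these bounds give $\|\hat y-\Psi(\theta^*)\|_\dagger\le C\eta$. Now apply (6). ∎

### 7.3 Proofs for Theorem 2 and Corollary 1

*Proof of Theorem 2.* Condition on Step 1 and work on the event of Lemma 3. The weights on $\mathcal E^1$ keep their unconditional joint law, because $\mathcal E^1$ avoids the neighborhoods of the draws. With $t_e=x_e^T\Delta$, we have for $e\in\mathcal E^1$

$$|t_e|\le C\eta,\qquad|\mathbb E_0r_e|\le C\eta,\qquad \mathbb E_0r_e^2\le Ch .$$

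Since $KD\le2\eta^3n$, Lemma 1 applies to $J_S$ whenever $|S|\le K$. For these $S$, Assumption 2 justifies (3).

For $T\in\mathcal T_m$, define a probability distribution on labelings by

$$\mathbb Q_T(\mathbf e)=N^{-1}\prod_{v\ge2}Q(e_{v^-},e_v).$$

Lemma 1(b), Assumption 2 and $\sum_vj_v=m-1$ give, for $m\le K$ and admissible $\mathbf e$,

$$\|W_T(\mathbf e)\|\le C^m\,\mathbb Q_T(\mathbf e). \tag{7}$$

We also have $|\mathcal T_m|\le4^m$, and a tree in $\mathcal T_m$ has $\ell\ge(m+1)/2$ leaves.

**Bias.** Let $\mathcal F_q$ be the set of trees in $\bigcup_{m>q}\mathcal T_m$ whose vertices $v>q$ are all leaves. For $T\in\mathcal F_q$, define $B_T^q$ as follows. Sum over admissible labels $e_1,\dots,e_q$. Give each vertex $v\le q$ its factors in $U_T$, with $r_{e_v}$ replaced by $\mathbb E_0r_{e_v}$. Give each vertex $v>q$ the single factor $t_{e_{v^-}}$. As in (7),

$$\|B_T^q\|\le C^m\eta^{\ell}\le(C\eta^{1/2})^m,$$

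so all sums below converge absolutely. We claim that, for $1\le q\le K$,

$$\Delta_\gamma=\sum_{m\le q}\sum_{T\in\mathcal T_m}\mathbb E_0U_T+\sum_{T\in\mathcal F_q}B_T^q . \tag{8}$$

The leaves of an admissible labeling carry independent weights. So $\mathbb E_0U_T$ is obtained from $U_T$ by replacing each $r_e$ by $\mathbb E_0r_e$. For $q=1$, (8) is therefore (3) with $S=\emptyset$.

To pass from $q$ to $q+1$, take $T\in\mathcal F_q$ and $v=q+1$. The set $S_v$ is determined by $e_1,\dots,e_q$. Expand the factor $t_{e_{v^-}}=x_{e_{v^-}}^T\Delta$ belonging to $v$ by (3) with $S=S_v$.

- The term with $\mathbb E_0r_e$ keeps $v$ a leaf. It gives $\mathbb E_0U_T$ if $T$ has $q+1$ vertices, and $B_T^{q+1}$ otherwise.
- The term of order $j\ge2$ gives $B_{T'}^{q+1}$, where $T'$ is $T$ with $j$ leaves attached to $v$.

Every tree in $\mathcal T_{q+1}\cup\mathcal F_{q+1}$ arises exactly once, since deleting the children of its vertex $q+1$ recovers $T$. This proves (8). Taking $q=K$ and using $\eta\to0$, we get

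$$\|\mathbb E_0\tilde\gamma-\gamma^*\|\le\sum_{m>K}(C\eta^{1/2})^m\le n^{-2}. \tag{9}$$

**Variance of the higher terms.** Fix $T\in\mathcal T_m$ with $\ell$ leaves, and two admissible labelings $\mathbf e,\mathbf e'$. Let $X,X'$ be their products of leaf residuals. Let $A$ be the set of leaves $v$ such that $e_v\sim e'_u$ for some leaf $u$. Define $A'$ symmetrically, and put $s=\max(|A|,|A'|)$.

A leaf of the first labeling outside $A$, or of the second outside $A'$, carries a residual independent of all the other residuals jointly. Its mean factors out of the covariance. Apply the Cauchy–Schwarz inequality to the remaining factors, and use independence within each labeling. The covariance is zero if $s=0$, and otherwise

$$|\mathrm{Cov}_0(X,X')|\le(C\eta)^{2\ell-|A|-|A'|}(Ch)^{(|A|+|A'|)/2}\le C^m\eta^{2(\ell-s)}h^s . \tag{10}$$

Now let $\mathbf e,\mathbf e'$ be independent with law $\mathbb Q_T$. Given $\mathbf e'$, the neighborhoods of its leaf labels form a set $B$ of at most $\ell D$ dyads. Fix $j\ge1$ leaves of $T$. Since $Q$ is symmetric, we can generate $\mathbf e$ by giving one of these leaves a uniform label and moving outward along the tree with transition matrix $Q$. The first label falls in $B$ with probability at most $\ell D/N$. Each later label does so with conditional probability at most $\ell D/n$. Hence

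$$(\mathbb Q_T\otimes\mathbb Q_T)(s=j)\le2\binom\ell j\frac{\ell D}{N}\Big(\frac{\ell D}n\Big)^{j-1}. \tag{11}$$

Note that $\ell\tau/n\le2\eta^3\le\eta^2$. By (7), (10) and (11), each coordinate of $U_T$ has conditional variance at most

$$C^m\frac{\ell\tau}{N}\sum_{j=1}^\ell\binom\ell j\Big(\frac{\ell\tau}n\Big)^{j-1}\eta^{2(\ell-j)}\le C^m\frac{\tau}{n^2}\eta^{2(\ell-1)}\le C^m\frac\tau{n^2}\eta^{m-1}.$$

The set $\mathcal T_2$ is empty. Summing standard deviations gives

$$\sum_{3\le m\le K}\sum_{T\in\mathcal T_m}(U_T-\mathbb E_0U_T)=O_p(\eta\sqrt\tau/n). \tag{12}$$

**The linear term.** After centering, the one-vertex tree contributes $Z^0=\sum_{e\in\mathcal E^1}\lambda_e^0\varepsilon_e$. Let $w_f^0=\mu_{f,1}\mathbf 1\{f\in\mathcal E^1\}$. From $J_\emptyset^{-1}-J^{-1}=J^{-1}(J-J_\emptyset)J_\emptyset^{-1}$ and Lemmas 1 and 3,

$$\|\lambda_e^0-\lambda_e\|\le\frac C{n^2}\sum_f|w_f-w_f^0|\,Q(f,e)\le\frac{C\eta}{n^2}. \tag{13}$$

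By (5), $\sum_{e\in\mathcal E^1}(\lambda_e^0-\lambda_e)\varepsilon_e=O_p(\eta\sqrt\tau/n)$. At most $C\eta n^2$ dyads lie outside $\mathcal E^1$. Applying (5) conditionally on the draws alone gives $\sum_{e\notin\mathcal E^1}\lambda_e\varepsilon_e=O_p(\sqrt{\eta\tau}/n)$. Thus $Z^0=Z+O_p(\sqrt{\eta\tau}/n)$. Together with (9) and (12), this proves the theorem. ∎

*Proof of Corollary 1.* Suppose $n^2\sigma^2/(\eta\tau)\to\infty$. For $X_e=u^T\lambda_e\varepsilon_e$, the bound in Lemma 2 is at most

$$C\Big(\frac{\tau^2}{n^4\sigma^3}+\frac{\tau^{3/2}}{n^3\sigma^2}\Big)\le\frac{C\sqrt\tau}{n\eta^{3/2}}\to0 .$$

The remainder in Theorem 2 is $o_p(\sigma)$, so it remains to show that $\hat\sigma^2/\sigma^2\to1$ in probability.

Let $\sigma_0^2=\mathrm{Var}_0(u^TZ^0)$. By (13) and Lemma 3, the coefficient vectors of $u^TZ^0$ and $u^TZ$ are within squared distance $C\eta/n^2$. Hence (5) gives $|\sigma_0-\sigma|\le C\sqrt{\eta\tau}/n=o(\sigma)$. Also,

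$$\mathbb E_0\hat\sigma^2=\sigma_0^2+O(\eta^2D/n^2).$$

At most $4ND^3$ pairs of summands of $\hat\sigma^2$ are dependent, and $\mathbb E_0r_e^4\le Ch^3$. So $\mathrm{Var}_0(\hat\sigma^2)\le C\tau^3/n^6=o(\sigma^4)$. This proves the first claim.

For the second claim, pass to subsequences. If $\sigma^2\ge\eta^{3/4}\tau/n^2$, the first claim applies. Otherwise $u^T(\tilde\gamma-\gamma^*)=o_p(\eta^{1/4}\sqrt\tau/n)$, and the coverage tends to one. ∎

### 7.4 Proof of Theorem 1

(i) In this proof let $\Delta=\hat\theta-\theta^*$ and $t_e=x_e^T\Delta$. Let

$$F=\sum_ex_e\{\mu(\pi_e+t_e)-\mu(\pi_e)-\varepsilon_e\}$$

be the gradient of the objective at $\hat\theta$. Optimality gives $F^T\Delta\le0$, so $c_0\|t\|^2\le\varepsilon^Tt\le\|\Pi\varepsilon\|\,\|t\|$. Here $\Pi$ is the orthogonal projection onto the column space of the design. By (5), $\mathbb E\|\Pi\varepsilon\|^2\le(n+p)\tau$. With Assumption 1, this gives

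$$\|t\|^2=O_p(n\tau),\qquad\|\Delta_\beta\|^2=O_p(\tau),\qquad\|\Delta_\gamma\|^2=O_p(\tau/n).$$

Taylor's formula and Lemma 1(b) yield

$$\Delta_\gamma=Z+O(\|t\|^2/n^2)+(J^{-1}F)_\gamma .$$

With probability tending to one, $\hat\gamma$ is interior. Then $F$ is supported on $\mathcal B=\{i:|\hat\beta_i|=2b\}$, and $|\mathcal B|\le\|\Delta_\beta\|^2/b^2=O_p(\tau)$. Moreover $|F_i|\le Cn+|d_i-\mathbb Ed_i|$, and $\|d-\mathbb Ed\|^2=O_p(n^2\tau)$ by (5). Lemma 1(b) gives

$$\|(J^{-1}F)_\gamma\|\le Cn^{-2}\big(n|\mathcal B|+|\mathcal B|^{1/2}\|d-\mathbb Ed\|\big)=O_p(\tau/n).$$

(ii) Color $G$ properly with $D$ colors and apply Hölder's inequality over the color classes, as in Janson (2004). With (5), this gives $\mathbb Ee^{s(d_i-\mathbb Ed_i)}\le e^{n\tau s^2}$ for $|s|\le1/(2\tau)$. Therefore

$$\mathbb P(|d_i-\mathbb Ed_i|\ge\eta n)\le2n^{-1/(4\eta)}.$$

Chebyshev's inequality controls the $\gamma$ block, so $\|\sum_ex_e\varepsilon_e\|_\dagger=o_p(1)$. By (6), $\hat\theta$ is interior and $F=0$ with probability tending to one.

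Let $\alpha=\mu''/\mu'$ and $\phi(s)=(e^{\alpha s}-1)/\alpha$, with $\phi(s)=s$ if $\alpha=0$. Then $\mu(\pi_e+t_e)-\mu(\pi_e)=w_e\phi(t_e)$. Put $u_i=\phi(\Delta_i)$ and $g=\Delta_\gamma$. The $u_i$ are bounded, $\|u\|=O_p(\sqrt\tau)$, and

$$\phi(t_{ij})=u_i+u_j+z_{ij}^Tg+\alpha u_iu_j+O\big\{\|g\|(|u_i|+|u_j|+\|g\|)\big\}.$$

The equation $(J^{-1}F)_\gamma=0$ thus reads

$$g=Z-\alpha\sum_{i<j}\lambda_{ij}w_{ij}u_iu_j+O_p(\sqrt{\tau/n})\,\|g\|. \tag{14}$$

Let $v_i=\sum_{j\ne i}w_{ij}$ and $\bar\varepsilon_i=(d_i-\mathbb Ed_i)/v_i$. Let $\Omega_{ij}=w_{ij}/v_i$ for $i\ne j$, with zero diagonal. The degree equations are

$$u_i+(1+\alpha u_i)(\Omega u)_i=\bar\varepsilon_i+O(\|g\|). \tag{15}$$

We use three bounds, in which $\|\cdot\|_F$ is the Frobenius norm.

- By (5), $\mathbb E\|B\bar\varepsilon\|^2\le C\tau\|B\|_F^2/n$ for every nonrandom matrix $B$.
- The matrix $(I_n+\Omega)^{-1}$ has bounded operator norm, because $\mathrm{diag}(v)(I_n+\Omega)$ is the $\beta$ block of $J$.
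- We have $\|\Omega\|_F\le C$ and $\|\Omega\,\mathrm{diag}(u)\|_F\le C\|u\|/\sqrt n=o_p(1)$.

Multiply (15) by $\Omega$ and solve for $\Omega u$. This gives $\|\Omega u\|=O_p(\sqrt{\tau/n}+\sqrt n\|g\|)$. By (15), the same bound holds for $\|u-\bar\varepsilon\|$.

Each coordinate of the sum in (14) equals $u^TBu$ for a nonrandom $B$ with $\|B\|_F\le C/n$. Hence

$$|u^TBu|\le\|u\|\big(\|B\bar\varepsilon\|+\|B\|_F\|u-\bar\varepsilon\|\big)=O_p\big(\tau n^{-3/2}+\sqrt{\tau/n}\,\|g\|\big).$$

Substituting into (14) gives first $\|g\|=O_p(\sqrt\tau/n)$, and then the claim. ∎

### 7.5 Proofs for Theorems 3 and 4

Write $\omega_e\in\{0,1\}$ for the first covariate. Suppose $\psi=\mu''/\mu'$ is not constant. It is analytic, so there is $g_0\in(0,b/2)$ with $\psi(g_0)\ne\psi(0)$. Let $m_0>0$ be the distance from $\{\mu(0),\mu(g_0)\}$ to $\{0,1\}$.

The next lemma builds one network that can be read in two ways.

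**Lemma 4.** *Let $\xi$ be a vector of independent uniform signs. Let $Y=(Y_e)$ have independent components and be independent of $\xi$. Suppose $f_e=f_e(Y_e,\xi)$ satisfies $|f_e-\mu(g_0\omega_e)|\le m_0/3$. Given $(\xi,Y)$, draw independent binary edges with probabilities*

$$p_e=f_e-\mathbb E(f_e\mid Y_e)+\mathbb Ef_e .$$

*(a) Given $\xi$, the edges are independent with means $\mathbb E(f_e\mid\xi)$.*

*(b) Given $Y$, the edges have means $\mathbb Ef_e$. Joining $e$ and $e'$ whenever $f_e(Y_e,\cdot)$ and $f_{e'}(Y_{e'},\cdot)$ involve a common sign gives a dependency graph.*

*Proof.* We have $|p_e-\mu(g_0\omega_e)|\le m_0$, so $p_e\in[0,1]$. Given $\xi$, the $p_e$ are functions of the independent variables $Y_e$, and the last two terms of $p_e$ cancel in expectation. Given $Y$, the first two terms cancel in expectation, and families of edges that involve disjoint sets of signs are independent. ∎

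In both constructions below, for a small number $s>0$,

$$\mathbb Ef_e=\mu(g_0\omega_e)+s\,\mu''(g_0\omega_e)+O(s^2), \tag{16}$$

and this value depends on $e$ only through $\omega_e$. Write it as $\mu(\bar\pi_{\omega_e})$, so that $\bar\pi_\omega=g_0\omega+s\psi(g_0\omega)+O(s^2)$. Given $Y$, the network then satisfies (2) exactly, with

$$\beta_i^*=\bar\pi_0/2,\qquad \gamma_1^*=\bar\pi_1-\bar\pi_0=g_0+s\{\psi(g_0)-\psi(0)\}+O(s^2), \tag{17}$$

and all other coefficients zero. For small $s$, we have $\|\theta^*\|_\infty\le b$ and $|\gamma_1^*-g_0|\ge cs$.

*Proof of Theorem 4.* Give each node one sign $\xi_i$. Let $Y_e$ be Bernoulli$(q)$, and set

$$f_e=\mu(g_0\omega_e)+q^{-1}Y_e\{\mu(g_0\omega_e+\kappa\xi_i+\kappa\xi_j)-\mu(g_0\omega_e)\}. \tag{18}$$

Lemma 4 applies when $\kappa/q$ is small, and (16) holds with $s=\kappa^2$. Given $\xi$, the law lies in $\mathcal P_1$, with $\beta_i=\kappa\xi_i$ and $\gamma'=(g_0,0,\dots,0)$.

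Take $q=1$, so that $Y$ is constant. The unconditional law then lies in $\mathcal P(G^\circ)$ with parameter (17). For $e\ne f$, we have $|\mathrm{Cov}(a_e,a_f)|=|\mathrm{Cov}(p_e,p_f)|\le C\kappa^2$. ∎

*Proof of Theorem 3(i).* It suffices to construct a law within $o(1)$ in total variation of both of the following:

- a mixture over $\mathcal P_1$ with $\gamma_1=g_0$;
- a mixture over $\mathcal P_D$ with $\gamma_1=g_1$, where $|g_1-g_0|\ge2cD/n$.

Indeed, every value of $\check\gamma_1$ is at distance at least $cD/n$ from $g_0$ or from $g_1$.

If $\epsilon n\le D\le n$, use (18) with $q=\epsilon/4$ and a small constant $\kappa$. With probability tending to one, every node lies in at most $\epsilon n/2$ dyads with $Y_e=1$. The law given $Y$ then belongs to $\mathcal P_D$, and (17) gives a constant separation.

Now let $\log n\le D\le n^{1-\epsilon}$. Set

$$R=\lceil2/\epsilon\rceil,\qquad C_1=2R^2e^{1+6R},\qquad L=\lceil C_1n/D\rceil\ge n^\epsilon .$$

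Give each node $i$ a stock of $L$ signs, with average $\bar\xi_i$. For $e=\{i,j\}$, let $Y_e$ select $R$ positions in the stock of $i$ and $R$ positions in the stock of $j$, independently and uniformly. Denote the selected signs by $\xi^e_{i,1},\dots,\xi^e_{i,R}$ and $\xi^e_{j,1},\dots,\xi^e_{j,R}$. Put

$$f_e=\sum_{l+l'\le R}\frac{\mu^{(l+l')}(g_0\omega_e)}{l!\,l'!}\,\kappa^{l+l'}\prod_{t\le l}\xi^e_{i,t}\prod_{t\le l'}\xi^e_{j,t}.$$

Then $|f_e-\mu(g_0\omega_e)|\le C_0\sum_{l\ge1}(2C_0\kappa)^l$, so Lemma 4 applies for a small constant $\kappa\le b$.

**Conditioning on $\xi$.** The mean $\mathbb E(f_e\mid\xi)$ is the Taylor polynomial of degree $R$, about $g_0\omega_e$, of $\mu(g_0\omega_e+\kappa\bar\xi_i+\kappa\bar\xi_j)$. Compare the conditional law with the member of $\mathcal P_1$ that has $\beta_i=\kappa\bar\xi_i$ and $\gamma=(g_0,0,\dots,0)$. By Khintchine's inequality, the expected Kullback–Leibler divergence is at most

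$$C\sum_{i<j}\mathbb E|\bar\xi_i+\bar\xi_j|^{2R+2}\le Cn^2L^{-(R+1)}\to0 .$$

Pinsker's inequality gives the first mixture.

**Conditioning on $Y$.** The odd moments of $\bar\xi_i+\bar\xi_j$ vanish, its variance is $2/L$, and its higher even moments are $O(L^{-2})$. So (16) holds with $s=\kappa^2/L\ge cD/n$, and (17) gives the required separation.

A given position is selected a binomial number of times, with mean at most $RD/C_1$. By Chernoff's bound, this number exceeds $D/(2R)$ with probability at most

$$(2eR^2/C_1)^{D/(2R)}=e^{-3D}\le n^{-3}.$$

There are $nL=O(n^2)$ positions, so with probability tending to one none exceeds this level. Each dyad selects at most $2R$ positions. It therefore shares a sign with at most $D$ dyads, itself included. The law given $Y$ then lies in $\mathcal P_D$, which gives the second mixture. ∎

*Proof of Theorem 3(ii).* Partition each of the sets $\{e:\omega_e=0\}$ and $\{e:\omega_e=1\}$ into blocks of size $D$, with at most one smaller block in each. Let $G$ make each block a clique. Let the edges be identical within blocks and independent across blocks.

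Compare $\theta=0$ with the parameter whose only nonzero entry is $\gamma_1=2c\sqrt D/n$. The Kullback–Leibler divergence is at most $C(N/D+2)c^2D/n^2$, which is below $1/2$ for small $c$. The total variation distance is then at most $1/2$. So under one of the two laws, the error is at least $c\sqrt D/n$ with probability at least $1/4$. ∎
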